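# All Convergence Orders of Two Eighth-Order Iterative Procedures on Generic Planar Systems

Claude

*Autonomous unpublished manuscript*

**Abstract:** Behl, Argyros and Mallawi studied two three-step procedures that have order eight on scalar equations. On one of their test systems, the computed order is close to six. We ask which orders occur when the system is fixed and the starting point varies. We give the complete answer for real analytic systems of two equations with a simple root, under explicit generic conditions on the second and third derivatives there. The set of R-orders is one of

$$\{6,8\},\qquad \{6\}\cup[\sqrt{48},8],\qquad \{6\}\cup[13/2,8],\qquad \{6\}\cup[\sqrt{42},8].$$

Finitely many signs decide the case, and each case occurs on an open set of systems. The limits of the computational order form either $\{6,8\}$ or $\{6,13/2,7,8\}$. In every dimension $n\ge2$, for analytic systems with almost any second and third derivatives, almost every nearby starting point gives order six and some give order eight. On an open set of systems, every number in $[\sqrt{48},8]$ is an R-order.

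**Keywords:** system of nonlinear equations; R-order; computational order of convergence; starting point

**MSC:** 65H10; 37N30

## 1. Introduction

Let $F:\Omega\subset\mathbb R^n\to\mathbb R^n$ be real analytic on an open set, and let $x_*$ be a solution of

$$F(x)=0 \tag{1}$$

with $F'(x_*)$ invertible. For $\sigma=0,1,2,\dots$, put $y_\sigma=x_\sigma-F'(x_\sigma)^{-1}F(x_\sigma)$ and $T_\sigma=F'(y_\sigma)^{-1}F'(x_\sigma)$. We consider the procedures

$$\begin{aligned} z_\sigma&=y_\sigma-\left[\tfrac54I-\tfrac12T_\sigma+\tfrac14T_\sigma^2\right]F'(y_\sigma)^{-1}F(y_\sigma),\\ x_{\sigma+1}&=z_\sigma-\left[\tfrac32I-T_\sigma+\tfrac12T_\sigma^2\right]F'(y_\sigma)^{-1}F(z_\sigma),\end{aligned}\tag{2}$$

and

$$\begin{aligned} z_\sigma&=y_\sigma-\left[\tfrac14I+\tfrac12T_\sigma+\tfrac14T_\sigma^2\right]F'(x_\sigma)^{-1}F(y_\sigma),\\ x_{\sigma+1}&=z_\sigma-\left[\tfrac12I+\tfrac12T_\sigma^2\right]F'(x_\sigma)^{-1}F(z_\sigma).\end{aligned}\tag{3}$$

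Behl, Argyros and Mallawi [1] take them from [2] as procedures of order eight and estimate their radii of convergence. On scalar and decoupled examples, they report computational orders close to eight. On the steering problem [1, Table 3], they report $5.9774$ and $5.9920$. This raises the question of which orders these procedures can show on a given system.

An *orbit* is a sequence generated by (2) or (3) that converges to $x_*$ without reaching it. Put $l_\sigma=-\ln\|x_\sigma-x_*\|$. The R-order [3] and the computational order of convergence (COC) of an orbit are

$$R=\liminf_{\sigma\to\infty}l_\sigma^{1/\sigma},\qquad \lambda_\sigma=\frac{l_{\sigma+1}-l_\sigma}{l_\sigma-l_{\sigma-1}}.$$

For a fixed procedure, let $\Sigma(F)$ be the set of R-orders of all orbits. Let $\Lambda(F)$ be the set of limits of $\lambda_\sigma$, over the orbits for which it converges. Earlier results do not determine these sets:

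1. Convergence theorems such as those of [1,2] bound the error of one step from above. Order barriers also concern one step. Castro Marín [4] stresses that they need not apply to the order of an individual orbit.
2. For dominant holomorphic germs in two variables that attract superlinearly, Favre and Jonsson [5] prove that all points outside a pluripolar set are attracted at the same rate. Their theorem does not give the rates of the remaining points.
3. Exceptional rates are known for other classes of maps. Dinh, Dujardin and Sibony [6] and Vigny [7] obtain intervals of escape rates for certain polynomial maps that collapse the line at infinity. Dujardin, Favre and Ruggiero [8] find exactly two attraction rates for a class of skew products, and note that general germs can have infinitely many.

In this paper, we determine $\Sigma(F)$ and $\Lambda(F)$ for generic planar systems (Theorem 2), and obtain partial results in all dimensions (Theorem 1). The idea of coding exceptional orbits by a finite graph comes from [6,7]. The mechanism specific to (2) and (3) is that their leading error term is built from a commutator. In the plane, it therefore acts on directions as an involution. This creates the gap above six and makes a complete classification possible.

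## 2. Local Convergence

Both procedures commute with translations and are unchanged when $F$ is multiplied by a constant invertible matrix. We therefore assume that $x_*=0$ and

$$F(x)=x+B(x,x)+C(x,x,x)+O(\|x\|^4),$$

with $B$ and $C$ symmetric. We write

$$uv=B(u,v),\qquad x^2=xx,\qquad x^3=xx^2,\qquad L_xv=xv,\qquad C_xv=C(x,x,v).$$

The letter $K$ denotes positive constants, and $a\asymp b$ means $a/K\le b\le Ka$. Set $j=0$ for (2) and $j=1$ for (3). Define

$$A_x=L_{x^2}-L_x^2,\qquad P(x)=2A_x^2x^2,\qquad Y(x)=2C_xx-2x^3,$$

$$S_x=3C_x-2L_{x^2},\qquad V_x=L_{Y(x)}-\tfrac12(L_xS_x+S_xL_x)+2jL_x^3.$$

Note that $A_xx=0$. One step from $x$ produces the points $y$, $z$ and the new iterate $E(x)$. The map $E$ is analytic near $0$.

**Lemma 1.** *There is a matrix function $N=A_x+V_x+O(\|x\|^4)$ such that*

$$y=x^2+Y(x)+O(\|x\|^4),\qquad z=Ny+O(\|x\|^6),\qquad E(x)=2Nz+O(\|z\|^2).$$

*In particular,*

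$$E(x)=P(x)+2\left(A_x^2Y(x)+A_xV_xx^2+V_xA_xx^2\right)+O(\|x\|^8).\tag{4}$$

**Proof.** We have $F'(x)=I+2L_x+3C_x+O(\|x\|^3)$ and $y=F'(x)^{-1}(F'(x)x-F(x))$. This gives the formula for $y$, and then

$$T=F'(y)^{-1}F'(x)=I+2L_x+S_x+O(\|x\|^3).$$

Put

$$U=(T-I)^2T^{-j}=4L_x^2+2(L_xS_x+S_xL_x)-8jL_x^3+O(\|x\|^4).$$

Since $F'(x)^{-1}=T^{-1}F'(y)^{-1}$, both procedures read

$$z=y-(I+\tfrac14U)F'(y)^{-1}F(y),\qquad E(x)=z-(I+\tfrac12U)F'(y)^{-1}F(z).$$

Define $2N=I-(I+\frac12U)F'(y)^{-1}$. Then $N=L_y-\frac14U+O(\|x\|^4)$ has the stated expansion, and $E(x)=2Nz+O(\|z\|^2)$. Finally, $F'(y)^{-1}F(y)=y-y^2+O(\|y\|^3)$, so

$$z=y^2-\tfrac14Uy+O(\|x\|^6)=Ny+O(\|x\|^6).\qquad\square$$

For scalar or decoupled equations, $A_x=0$ and Lemma 1 gives $E(x)=O(\|x\|^8)$. In general, the sextic $P$ is not zero, but it vanishes at every *idempotent*, that is, at every $c\neq0$ with $c^2=c$.

We call an idempotent $c$ *regular* if $1$ is an algebraically simple eigenvalue of $L_c$, while $0$ and $1/2$ are not eigenvalues. In this case, let $H_c$ be the range of $L_c-I$, and let $\varphi$ be the linear form with kernel $H_c$ and $\varphi(c)=1$. Then $\varphi L_c=\varphi$ and $\varphi A_c=0$. Both $A_c=L_c-L_c^2$ and $2L_c-I$ are invertible on $H_c$. Put

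$$w=w(c)=\varphi(V_cc)=2j-\varphi(C(c,c,c)).$$

For $t\in\mathbb R$ and $\theta\in H_c$, define

$$\xi=A_c(2L_c-I)\theta+t\left(A_cY(c)+V_cc-wc\right)\in H_c,$$

$$N_1=A'(\theta)+tV_c,\qquad Q(t,\theta)=w^2t^2+\varphi(N_1\xi),$$

where $A'(\theta)$ is the derivative of $x\mapsto A_x$ at $c$ in the direction $\theta$. Throughout, $\rho=|t|+\|\theta\|$.

**Lemma 2.** *At a regular idempotent,*

$$\frac{E(t(c+\theta))}{2t^6}=\left[Q(t,\theta)+O(\rho^3)\right]c+\left[A_c\xi+O(\rho^2)\right],\tag{5}$$

*where the second bracket lies in $H_c$ and both brackets are analytic in $(t,\theta)$.*

**Proof.** By Lemma 1,

$$N/t^2=A_c+N_1+O(\rho^2),\qquad y/t^2=c+2L_c\theta+tY(c)+O(\rho^2).$$

Differentiating $A_xx=0$ gives $A'(\theta)c=-A_c\theta$. Hence $z/t^4=wtc+\xi+O(\rho^2)$, and the left side of (5) equals

$$\left(A_c+N_1+O(\rho^2)\right)\left(wtc+\xi+O(\rho^2)\right)+O(\rho^4).$$

Now use $A_cc=0$, $\varphi A_c=0$ and $\varphi(N_1c)=wt$. Analyticity holds because $E$ vanishes to order six. $\square$

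Next, we develop a way to construct orbits. It is a version of the method of covering relations [9].

For each line $\ell=\mathbb Rv$ under consideration, fix a complementary hyperplane with a basis. Write $x=t(v+\theta)$ with $\theta$ in this hyperplane. For a regular idempotent, we take $v=c$ and the hyperplane $H_c$.

A *passage of exponent $p\in[6,8]$* from $\ell$ to $\ell_+=\mathbb Rv_+$ is a continuous function $\Theta(t,s)$, defined for small $t\ne0$ of one sign and for $s\in[-1,1]^{n-1}$, such that:

- (i) $\|\Theta(t,s)\|\le K|t|^{1/2}$;
- (ii) $E(t(v+\Theta(t,s)))=t_+(v_++\theta_+)$ with $|t_+|\asymp|t|^p$;
- (iii) for each $i$, the $i$-th coordinate of $\theta_+$ is at least $|t|/K$ on one of the faces $s_i=\pm1$, and at most $-|t|/K$ on the other.

By continuity, $t_+$ has constant sign. A *chain* is a sequence of passages in which each one starts at the line, and with the sign, produced by the preceding one.

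**Lemma 3.** *Consider an infinite chain formed from finitely many passages, with exponents $p_0,p_1,\dots$. Every neighborhood of $0$ contains the starting point of an orbit with*

$$\|x_{\sigma+1}\|\asymp\|x_\sigma\|^{p_\sigma}.\tag{6}$$

**Proof.** Fix a small $t_0$ of the required sign. Given parameters $s^0,s^1,\dots\in[-1,1]^{n-1}$, define $t_{\sigma+1}=t_+(t_\sigma,s^\sigma)$ using the $\sigma$-th passage. Then $|t_{\sigma+1}|\le K|t_\sigma|^6\le|t_\sigma|/2$. Put

$$g_\sigma=\theta_+(t_\sigma,s^\sigma)-\Theta_{\sigma+1}(t_{\sigma+1},s^{\sigma+1}).$$

This is a continuous function of $s^0,\dots,s^{\sigma+1}$. Its second term is $O(|t_\sigma|^3)$ by (i). By (iii), its $i$-th coordinate therefore has opposite signs on the faces $s^\sigma_i=\pm1$.

The Poincaré–Miranda theorem states that a continuous map of a cube has a zero if each component has opposite signs on the corresponding pair of faces. Setting $s^\sigma=0$ for $\sigma\ge m$, we can thus solve $g_0=\dots=g_{m-1}=0$. A diagonal subsequence as $m\to\infty$ gives parameters for which all $g_\sigma$ vanish. The points with coordinates $(t_\sigma,\Theta_\sigma(t_\sigma,s^\sigma))$ form the required orbit. $\square$

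Any orbit satisfying (6) has $l_{\sigma+1}/l_\sigma=p_\sigma+o(1)$. Consequently,

$$R=\liminf_{\sigma\to\infty}(p_0\cdots p_{\sigma-1})^{1/\sigma},\qquad \lambda_\sigma=\frac{p_{\sigma-1}(p_\sigma-1)}{p_{\sigma-1}-1}+o(1).\tag{7}$$

Suppose that two closed chains can follow each other in any order, and that their exponents have geometric means $R_1<R_2$. We can concatenate them so that the proportion of steps spent in the first tends to any prescribed number in $[0,1]$. Hence $[R_1,R_2]\subset\Sigma(F)$. We call this *mixing* the two chains.

**Lemma 4.** *The following passages exist for both signs of $t$.*

*(a) If $P'(u)$ is invertible, there is one of exponent $6$ from $\mathbb Ru$ to $\mathbb RP(u)$.*

*(b) If $c$ is a regular idempotent with $w(c)\ne0$, there is one of exponent $8$ from $\mathbb Rc$ to any line not contained in $H_c$.*

**Proof.** (a) We have $6P(u)=P'(u)u\neq0$, and $P$ induces a local diffeomorphism on lines at $\mathbb Ru$. By (4), $|t_+|\asymp t^6$ and $\theta_+=D\theta+O(\|\theta\|^2+|t|)$, with $D$ invertible. Take $\Theta=|t|^{1/2}D^{-1}s$.

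(b) Define $\theta$ by $\xi=t^2\Xi$, where $\Xi\in H_c$ is bounded. Then $\theta=O(t)$, and (5) gives

$$E=2t^8\left(w^2c+A_c\Xi+h+O(t)\right)$$

with a fixed $h\in H_c$. The map $\Xi\mapsto\mathbb R(w^2c+A_c\Xi+h)$ is a diffeomorphism onto the set of lines not contained in $H_c$. Let $\Xi_0$ correspond to the target line. Near $\Xi_0$, we have $|t_+|\asymp t^8$ and

$$\theta_+=D(\Xi-\Xi_0)+O(\|\Xi-\Xi_0\|^2+|t|),$$

with $D$ invertible. Take $\Xi=\Xi_0+\delta D^{-1}s$ for a small fixed $\delta>0$. $\square$

For typical starting points, we use the standard Green function argument (compare [5,10]). We need two classical facts about plurisubharmonic (psh) functions on a domain in $\mathbb C^m$ [11]. A decreasing limit of psh functions is psh or identically $-\infty$. A psh function that is not identically $-\infty$ is finite at almost every real point. The latter follows, by Fubini's theorem and induction, from the fact that polar subsets of $\mathbb C$ have zero length. Below, $P^\sigma$ and $E^\sigma$ denote iterates.

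**Lemma 5.** *Suppose that $\inf_\sigma6^{-\sigma}\ln\|P^\sigma(v)\|>-\infty$ for some $v$. Then almost every $x_0$ near $0$ starts an orbit with $R=6$ and $\lambda_\sigma\to6$. The hypothesis holds if $P(P(v))$ is a nonzero multiple of $v\neq0$.*

**Proof.** Extend $E$ holomorphically to a ball on which $\|E(x)\|\le K\|x\|^6$ and $K^{1/5}\|x\|\le1/2$. The psh functions

$$G_\sigma=6^{-\sigma}\ln\left(K^{1/5}\|E^\sigma\|\right)$$

decrease to a negative limit $G$.

The coefficient of $\tau^{6^\sigma}$ in $E^\sigma(\tau v)$ is $P^\sigma(v)$. By Cauchy's inequality, for a small $r>0$,

$$\max_{|\tau|=r}G_\sigma(\tau v)\ge\ln r+6^{-\sigma}\ln\left(K^{1/5}\|P^\sigma(v)\|\right).$$

The right side is bounded below. Compactness and upper semicontinuity then give $G\not\equiv-\infty$. Thus $l_\sigma\sim|G(x_0)|6^\sigma$ for almost every real $x_0$, which proves the first assertion. The second follows from the homogeneity of $P$. $\square$

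**Theorem 1.** *Let $n\ge2$, let $F$ be real analytic, and consider either (2) or (3).*

*(a) For almost every $B$, almost every starting point near $x_*$ gives $\lambda_\sigma\to6$.*

*(b) For almost every $(B,C)$, every neighborhood of $x_*$ contains a starting point that gives $\lambda_\sigma\to8$.*

*(c) For all $(B,C)$ in a nonempty open set, $[\sqrt{48},8]\subset\Sigma(F)$.*

**Proof.** Write $\mathbb R^n=\mathbb C\times\mathbb R^{n-2}$, and take a real linear form $f$ on $\mathbb C$. Define $B_0$ by

$$B_0((\eta,h),(\eta,h))=(\bar\eta^{\,2},\,2f(\eta)h),$$

where powers of $\eta$ are complex powers. On the plane $h=0$, we find

$$A_\eta v=-2i\operatorname{Im}(\bar\eta v)\,\eta,\qquad P(\eta)=-8i|\eta|^2\operatorname{Im}(\eta^3)\,\eta.\tag{8}$$

(a) By (8), $P(P(\eta))$ is a nonzero real multiple of $\eta$ whenever $\operatorname{Re}\eta^3\operatorname{Im}\eta^3\ne0$. Let $B$ range over any complex ball containing $B_0$, and choose $K$ with $\|P_B(v)\|\le K\|v\|^6$ there. The functions $6^{-\sigma}\ln(K^{1/5}\|P_B^\sigma(v)\|)$ are psh in $(B,v)$ and decrease. Their limit is finite at $(B_0,\eta)$, and hence at almost every real $(B,v)$. So Lemma 5 applies for almost every $B$.

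(b) Every nonzero finite-dimensional real algebra has an idempotent or a vector $u\ne0$ with $u^2=0$ [12]. Let $m$ be the dimension of the space of all $B$. The pairs $(B,u)$ with $\|u\|=1$ and $u^2=0$ form a manifold of dimension $m-1$. Therefore, almost every $B$ has an idempotent.

The pairs $(B,c)$ with $c$ idempotent form a manifold of dimension $m$. For fixed $c$, the operator $L_c$ can be any linear map fixing $c$. Hence the nonregular pairs form a null subset of this manifold, and their projection to the space of all $B$ is also null.

Thus almost every $B$ has a regular idempotent $c$, and then $w(c)\ne0$ for almost every $C$. Repeat the passage $\mathbb Rc\to\mathbb Rc$ of Lemma 4(b), and apply Lemma 3 and (7).

(c) The algebra $B_0$ has the idempotents $c_1=1$ and $c_2=e^{2\pi i/3}$. The operator $L_{c_k}$ has eigenvalue $1$ on $c_k$, eigenvalue $-1$ on $u_k=ic_k$, and eigenvalue $f(c_k)$ on $\mathbb R^{n-2}$. By (8), $P(u_k)=-8c_k$.

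The derivative $P'(u_k)$ is block diagonal, and its planar block is invertible by (8). Its other block is a scalar matrix. This scalar is a polynomial in $f$ whose part of top degree, coming from $2L_x^4x^2$, is $4f(u_k)^5$. We can therefore choose $f$ so that both $c_k$ are regular and both $P'(u_k)$ are invertible. Also, $u_2\notin H_{c_1}$ and $u_1\notin H_{c_2}$. Choose $C_0$ with $w(c_1)w(c_2)\neq0$.

By the implicit function theorem, points $c_k,u_k$ with these properties persist for all $(B,C)$ near $(B_0,C_0)$. Lemma 4 gives the closed chain

$$\mathbb Rc_1\to\mathbb Ru_2\to\mathbb Rc_2\to\mathbb Ru_1\to\mathbb Rc_1$$

with exponents $8,6,8,6$. Mix it with the passage $\mathbb Rc_1\to\mathbb Rc_1$. $\square$

From now on, $n=2$. We have $A_xv=(L_vL_x-L_xL_v)x$, and this commutator is bilinear and antisymmetric in $x,v$. Put $M=L_{e_2}L_{e_1}-L_{e_1}L_{e_2}$, where $e_1,e_2$ is the standard basis. Then

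$$A_xv=\det(x,v)\,Mx,\qquad P(x)=2\kappa(x)q(x)\,Mx,\tag{9}$$

where $\kappa(x)=\det(x,x^2)$ and $q(x)=\det(x,Mx)$. Since $M$ has trace zero,

$$M^2=-(\det M)I.$$

Our first condition is:

**(A₁)** $\det M\ne0$; $x^2\ne0$ for real $x\ne0$; the real zero lines of $\kappa$ are simple; and $\kappa(x)$, $\kappa(Mx)$ have no common real zero $x\ne0$.

Under (A₁), each real zero line of the cubic $\kappa$ contains exactly one idempotent. So there are one or three idempotents. Let $c$ be one of them. Then $Mc$ is not parallel to $c$. Let $c'$ be the multiple of $Mc$ with $\det(c,c')=1$.

The range of $A_c$ is $\mathbb Rc'$, and $L_c$ commutes with $A_c$. Hence $L_cc'=\alpha c'$ for some $\alpha=\alpha(c)$, and

$$Mc=A_cc'=\mu c',\qquad Mc'=-\nu c,\qquad \mu=\alpha(1-\alpha),\qquad \mu\nu=\det M.$$

Moreover, $\kappa(c+\theta c')=(2\alpha-1)\theta+O(\theta^2)$. Thus $\alpha\notin\{0,\frac12,1\}$, and $c$ is regular with $H_c=\mathbb Rc'$. We identify $H_c$ with $\mathbb R$ through $c'$.

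Write $C(c,c,c)=\chi c+\psi c'$ and $\chi'=\varphi(C(c,c,c'))$. Then

$$Y(c)=2(\chi-1)c+2\psi c',\qquad S_cc=(3\chi-2)c+3\psi c',\qquad \varphi(S_cc')=3\chi'.$$

By (9), $A'(\theta)c'=-\nu\theta c$ and $A_{c'}c=\nu c$. The latter identity gives $\varphi(c'c')=\nu/(1-\alpha)$. Substitution into the definitions of $\xi$ and $Q$ yields

$$\xi=\mu(2\alpha-1)\theta+\zeta t,\qquad Q=w^2t^2+(w't-\nu\theta)\xi,\tag{10}$$

where

$$w=2j-\chi,\qquad \zeta=\left(2\mu+\frac{\alpha-3}2\right)\psi,\qquad w'=\varphi(V_cc')=\frac{2\nu\psi}{1-\alpha}-\frac32(1+\alpha)\chi'.$$

The discriminant of the quadratic form $Q$ is

$$\Delta(c)=\left(\mu(2\alpha-1)w'+\nu\zeta\right)^2+4(2\alpha-1)w^2\det M.\tag{11}$$

The remaining conditions are:

**(A₂)** $w(c)\ne0$ and $\Delta(c)\ne0$ for every idempotent $c$.

**(A₃)** If $\det M<0$, then $\det(v,V_vv)\ne0$ for every real eigenvector $v$ of $M$.

**Lemma 6.** *Conditions (A₁)–(A₃) define an open set of pairs $(B,C)$ of full measure.*

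**Proof.** Condition (A₁) is open, and under it the idempotents and the real eigenlines of $M$ vary continuously. This gives openness.

Condition (A₁) holds when four polynomials in $B$ are nonzero. They are $\det M$, the resultant of the components of $x^2$, the discriminant of $\kappa$, and the resultant of $\kappa$ and $\kappa\circ M$. All four are nonzero for $B_0$, where $M$ is multiplication by $-2i$ and $\kappa=-\operatorname{Im}\eta^3$.

Fix such a $B$. With $\psi,\chi'$ fixed, $w$ and $\Delta$ are nonconstant polynomials in $\chi$. For a real eigenvector $v$, (A₁) gives $\kappa(v)\ne0$, so $v$ and $v^2$ are independent. The part of $V_vv$ that depends on $C$ is

$$\tfrac12L_vC(v,v,v)-\tfrac32C(v,v,v^2),$$

which can be any vector. So (A₂) and (A₃) hold for almost every $C$. $\square$

We need one more expansion. If $\det M<0$, take eigenvectors with $Mv=\gamma v$, $Mv'=-\gamma v'$ and $\det(v,v')=1$. By (9),

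$$\tfrac12P(v+\theta v')=-2\gamma^2\kappa(v+\theta v')\,\theta\,(v-\theta v').$$

The range of $A_v$ is $\mathbb Rv$, and $A_vv^2=\gamma\kappa(v)v$. Hence (4) gives

$$\frac{E(t(v+\theta v'))}{2t^6}=\left[a\theta+a't+O(\rho^2)\right]v+\left[bt-a\theta^2+O\left(\rho(|t|+\theta^2)\right)\right]v',\tag{12}$$

where $a'$ is a constant and

$$a=-2\gamma^2\kappa(v)\ne0,\qquad b=\gamma\kappa(v)\det(v,V_vv)\ne0.$$

We can now state the main result.

**Theorem 2.** *Let $n=2$, let $F$ be real analytic, and consider either (2) or (3). Suppose that (A₁)–(A₃) hold.*

*(a) Near $x_*=0$, the starting points in an open set of full measure give $\|x_{\sigma+1}\|\asymp\|x_\sigma\|^6$, with constants depending on $x_0$. Their errors zigzag: $\mathbb Rx_{2\sigma}\to\ell$ and $\mathbb Rx_{2\sigma+1}\to M\ell\ne\ell$ for a line $\ell$ depending on $x_0$.*

*(b) The set of all R-orders is*

$$\Sigma(F)=\begin{cases}\{6\}\cup[\sqrt{42},8]&\text{if some }\Delta(c)>0,\\ \{6\}\cup[13/2,8]&\text{if all }\Delta(c)<0\text{ and }\det M<0,\\ \{6\}\cup[\sqrt{48},8]&\text{if all }\Delta(c)<0,\ \det M>0,\text{ and there are three idempotents},\\ \{6,8\}&\text{if }\Delta(c)<0,\ \det M>0,\text{ and there is one idempotent}.\end{cases}$$

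*(c) We have $\Lambda(F)=\{6,8\}$ if $\det M>0$, and $\Lambda(F)=\{6,13/2,7,8\}$ if $\det M<0$.*

**Proof.** Let $\mathcal L$ consist of the lines $\mathbb Rc$ and $\mathbb Rc'$ for all idempotents $c$, together with the two eigenlines of $M$ when $\det M<0$. These lines are distinct by (A₁). The matrix $M$ acts on the space of lines as a bi-Lipschitz involution that preserves $\mathcal L$.

We work in a ball of small radius $\varepsilon$ on which $\|E(x)\|\le\|x\|/2$. The *horn* of $\ell\in\mathcal L$ is the set of $x\ne0$ in this ball with $\angle(\mathbb Rx,\ell)\le\|x\|^{1/3}$. The horns are disjoint.

**Step 1. Orbits that leave the horns.** Let $d(x)$ be the angle between $\mathbb Rx$ and the nearest line of $\mathcal L$. All real zero lines of $\kappa q$ are simple and belong to $\mathcal L$. Thus $\|P(x)\|\ge d(x)\|x\|^6/K$. Whenever $\|x\|/d(x)$ is small, (4) and (9) give

$$\|E(x)\|\ge d(x)\|x\|^6/K,\qquad \angle(\mathbb RE(x),\mathbb RMx)\le K\|x\|/d(x).\tag{13}$$

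Suppose that $d_0=d(x_0)>\|x_0\|^{1/3}$, and put $\ell_\sigma=\mathbb RM^\sigma x_\sigma$. As long as $\angle(\ell_\sigma,\ell_0)\le d_0/2$, we have $d(x_\sigma)\ge d_0/K$. Since $M^2$ fixes every line, (13) then gives

$$\angle(\ell_{\sigma+1},\ell_\sigma)\le K2^{-\sigma}\|x_0\|/d_0\le K2^{-\sigma}\varepsilon^{1/3}d_0.$$

For small $\varepsilon$, these bounds sum to less than $d_0/2$. By induction, they hold for all $\sigma$, and $\ell_\sigma$ converges to a line outside $\mathcal L$.

Hence an orbit with one point of the ball outside the horns has the behavior described in (a). The starting points of such orbits form an open set. We call the other orbits *exceptional*.

**Step 2. Transitions between horns.** Suppose that $x$ lies in the horn of $\ell$, and $E(x)$ lies in the horn of $\ell_+$. We claim that the pair occurs in Table 1 and that $\|E(x)\|\asymp\|x\|^p$.

**Table 1.** Possible transitions.

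| Row | $\ell$ | $\ell_+$ | $p$ |
|---|---|---|---|
| 1 | $\mathbb Rc'$ | $\mathbb Rc$ | $6$ |
| 2 | $\mathbb Rc$ | any line of $\mathcal L$ except $\mathbb Rc'$ | $8$ |
| 3 | $\mathbb Rc$ with $\Delta(c)>0$ | $\mathbb Rc'$ | $7$ |
| 4 | an eigenline | any other line of $\mathcal L$ | $7$ |
| 5 | an eigenline | the same eigenline | $13/2$ |

If $\ell=\mathbb Rc'$, then $P(c')$ is a nonzero multiple of $c$. This gives row 1.

Let $\ell=\mathbb Rc$ and $\ell_+\ne\mathbb Rc'$. The second bracket in (5) is then bounded by a constant times the first, so $\xi=O(\rho^2)$. By (10), $\rho\asymp|t|$ and $Q=w^2t^2+O(t^3)$. This gives row 2.

Let $\ell=\mathbb Rc$ and $\ell_+=\mathbb Rc'$. The angle between $E(x)$ and $\ell_+$ is at most $\|E(x)\|^{1/3}=O(t^2)$. The second bracket in (5) is $O(\rho)$, so $Q=O(\rho^3)$. For small $\varepsilon$, this is impossible if $Q$ is definite. Thus $\Delta(c)>0$, and $(t,\theta)/\rho$ is close to a null line of $Q$. By (10), both $t$ and $\xi$ are nonzero at nonzero points of these null lines. Hence $|\xi|\asymp|t|\asymp\rho$, which gives row 3.

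Let $\ell$ be an eigenline and $\ell_+\ne\ell$. The first bracket in (12) is bounded by a constant times the second. Thus $\theta=O(|t|+\theta^2)$, and so $\theta=O(t)$. The second bracket is then $bt+O(t^2)$, which gives row 4.

Finally, let $\ell_+=\ell$ be an eigenline. The second bracket in (12) is now $O(\rho t^2)$. Therefore,

$$|bt-a\theta^2|\le K\rho(|t|+\theta^2),$$

so $\theta^2\asymp|t|$. This gives row 5.

**Step 3. Every transition is a passage.** If $g=2\kappa q$, then $\det P'(u)=6g(u)^2\det M$. So Lemma 4 provides rows 1 and 2, for both signs of $t$.

For row 3, let $\Xi_0$ be a root of $Q(1,\cdot)$. It is simple, and $\xi(1,\Xi_0)\ne0$. Take $\Theta=t\Xi$ with $\Xi=\Xi_0+\delta s$ and $\delta$ small. By (5),

$$|t_+|\asymp|t|^7,\qquad \theta_+=\frac{t\,Q(1,\Xi)}{\mu\,\xi(1,\Xi)}+O(t^2),$$

in the coordinates $t_+(c'+\theta_+c)$. This is a passage for either sign of $t$.

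For row 4, put $\theta=t\Xi$ in (12). Then

$$E=2t^7\left((a\Xi+a')v+bv'+O(t)\right).$$

The argument of Lemma 4(b) gives a passage to every line other than $\mathbb Rv$, for both signs of $t$. The sign of $t_+/t$ depends only on the two lines.

For row 5, restrict $t$ to the sign for which $bt/a>0$. Take

$$\Theta=\pm(1+s/2)\sqrt{bt/a},$$

with the sign chosen so that $a\Theta$ has the sign of $t$. By (12), $t_+$ has the sign of $t$, and

$$|t_+|\asymp|t|^{13/2},\qquad \theta_+=\frac{bt\left(1-(1+s/2)^2\right)+O(|t|^{3/2})}{a\Theta+O(t)}.$$

At $s=\pm1$, the values of $\theta_+$ have opposite signs and size comparable to $|t|^{1/2}$. So this is a passage, and it can be repeated.

**Step 4. Bounds for exceptional orbits.** By Step 2, an exceptional orbit eventually satisfies (6), with exponents following Table 1. Hence (7) applies, and $R\le8$.

An exponent $6$ is always followed by $7$ or $8$. All other exponents are at least $13/2>\sqrt{42}$. Thus $R\ge\sqrt{42}$.

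If all $\Delta(c)<0$, an exponent $6$ is always followed by $8$. Since $\sqrt{48}>13/2$, we get $R\ge13/2$. If also $\det M>0$, only rows 1 and 2 remain, and $R\ge\sqrt{48}$. If, in addition, there is only one idempotent, then $\mathcal L=\{\mathbb Rc,\mathbb Rc'\}$ and every transition ends at $\mathbb Rc$. In that case, $R=8$.

Together with Step 1, this proves the inclusions $\subset$ in (b).

For $v$ outside the lines of $\mathcal L$, (9) shows that $P(P(v))$ is a nonzero multiple of $v$. By Lemma 5, almost every nearby starting point gives an orbit with $R=6$, which cannot be exceptional. This proves (a), and also $6\in\Sigma(F)\cap\Lambda(F)$.

**Step 5. Attainment.** Repeating the passage $\mathbb Rc\to\mathbb Rc$ gives $8\in\Sigma(F)\cap\Lambda(F)$.

If $\Delta(c)>0$, mix this passage with $\mathbb Rc\to\mathbb Rc'\to\mathbb Rc$, whose exponents are $7,6$. This gives $[\sqrt{42},8]$.

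If there are distinct idempotents $c_1,c_2$, mix $\mathbb Rc_1\to\mathbb Rc_1$ with

$$\mathbb Rc_1\to\mathbb Rc_2'\to\mathbb Rc_2\to\mathbb Rc_1'\to\mathbb Rc_1.$$

This gives $[\sqrt{48},8]$.

Let $\det M<0$, with eigenlines $\ell_1,\ell_2$. The chain $\ell_1\to\ell_2\to\ell_1$, performed twice, has all exponents equal to $7$ and restores the sign of $t$. It can therefore be mixed with row 5 at $\ell_1$. This gives $[13/2,7]\subset\Sigma(F)$. Repeating each of the two chains alone gives $13/2,7\in\Lambda(F)$.

Next, go from $\mathbb Rc$ to $\ell_1$, make $m$ round trips to $\ell_2$, and return to $\mathbb Rc$. The geometric mean of the exponents tends to $7$ as $m\to\infty$. Mixing with $\mathbb Rc\to\mathbb Rc$ gives $(7,8]\subset\Sigma(F)$. This completes (b).

Finally, suppose that $\lambda_\sigma$ converges on an exceptional orbit. By the Stolz–Cesàro theorem, $l_{\sigma+1}/l_\sigma$ has the same limit. So $p_\sigma$ is eventually constant and equal to this limit. If $\det M>0$, Table 1 allows only the constant $8$. If $\det M<0$, it allows only $13/2$, $7$ and $8$. This proves (c). $\square$

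## 3. Examples

We show that all four cases occur, for both procedures. All values below are exact. Let

$$x^2=(x_1^2+rx_2^2,\ 2kx_1x_2),\qquad F(x)=x+x^2+x^3,\tag{14}$$

where $x_1,x_2$ are the coordinates of $x$, and $x^3=xx^2$ in this algebra. Then

$$M=\begin{pmatrix}0&r(k-1)\\k(1-k)&0\end{pmatrix},\qquad \kappa(x)=x_2\left((2k-1)x_1^2-rx_2^2\right).$$

At every idempotent, $\chi=1$ and $\psi=\chi'=0$. Thus $w=\pm1$, and (11) becomes

$$\Delta(c)=4(2\alpha(c)-1)\det M.$$

The vector $(1,0)$ is an idempotent with $\alpha=k$. In each example, (A₁) can be read off from the formulas for $x^2$, $M$ and $\kappa$.

**Example 1.** Let $(k,r)=(2,3)$. The other idempotents are $(1,\pm1)/4$, with $\alpha=-1/4$. There are orbits whose exponents alternate between $7$ and $6$. Their R-order is $\sqrt{42}$, and by (7) their COC alternates asymptotically between $35/6$ and $36/5$.

**Example 2.** Let $(k,r)=(2,-1)$. There is one idempotent, and $M$ has the eigenvectors $v=(1,\pm\sqrt2)$. For (14), we have $Y=0$ and $S_x=2L_x^2-L_{x^2}$. Hence

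$$V_xx=(2j-1)\,xx^3+\tfrac12A_xx^2.$$

Here $vv^3=(-21,\mp6\sqrt2)$, and $A_vv^2$ is parallel to $v$. So $|\det(v,V_vv)|=15\sqrt2$, and (A₃) holds. This cubic system therefore has orbits with $\|x_{\sigma+1}\|\asymp\|x_\sigma\|^{13/2}$.

**Example 3.** Let $(k,r)=(-1,-1)$. In complex notation, $F(\eta)=\eta+\bar\eta^{\,2}+|\eta|^2\eta$. The idempotents are the cube roots of unity, all with $\alpha=-1$.

**Example 4.** Let $(k,r)=(1/4,1)$. There is one idempotent, and $M$ has no real eigenvector.

**Table 2.** Orders for Examples 1–4.

| Example | $\det M$ | Values of $\Delta$ | $\Sigma(F)$ | $\Lambda(F)$ |
|---|---|---|---|---|
| 1 | $6$ | $72,-36,-36$ | $\{6\}\cup[\sqrt{42},8]$ | $\{6,8\}$ |
| 2 | $-2$ | $-24$ | $\{6\}\cup[13/2,8]$ | $\{6,13/2,7,8\}$ |
| 3 | $4$ | $-48,-48,-48$ | $\{6\}\cup[\sqrt{48},8]$ | $\{6,8\}$ |
| 4 | $9/64$ | $-9/32$ | $\{6,8\}$ | $\{6,8\}$ |

**Remark 1.** The conditions defining each case are open. The last two columns of Table 2 are therefore unchanged by small perturbations of $(B,C)$ and by arbitrary analytic terms of order four or higher.

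## 4. Conclusions

For generic analytic systems of two equations, we determined all R-orders and all limits of the COC of procedures (2) and (3). Order six is isolated. The remaining orders form either the single point $8$ or an interval ending at $8$ and beginning at $\sqrt{42}$, $13/2$ or $\sqrt{48}$.

For generic analytic systems in every dimension $n\ge2$, order eight is attained, but near the root only from a null set of starting points. This is consistent with the values near six in [1, Table 3]. For $n\ge3$, we have not determined the whole of $\Sigma(F)$. In particular, we do not know whether six remains isolated, since our proof of the gap uses the planar identity (9).
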